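\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\renewcommand{\d}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sign}{sign}

\title{The sharp form of the exponential estimate for Hilbert space-valued Ornstein--Uhlenbeck processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Consider $\mathrm dZ=-AZ\d t+\mathrm dB$, $Z_0=0$, where $B$ is a cylindrical Brownian motion on a separable Hilbert space $H$ and $-A$ generates a $C_0$-semigroup. For a Borel function $b$ with values in the unit ball of a separable Hilbert space and a deterministic shift $h\in L^2([0,T];H)$, put $S=\int_0^T b(t,Z_t+h(t))-b(t,Z_t)\d t$. We prove that $\E\exp\big(\beta(|S|-m)_+^2/\|h\|_{L^2}^2\big)\le C_\beta$ for every $\beta<1/8$. Here $C_\beta$ depends only on $\beta$, and the explicit number $m$ is the supremum of $\E S$ over real-valued $b$. For every $A$ the threshold $1/8$ is optimal among bounds that are uniform in $b$ and $h$. We characterize the shifts $h$ for which $m$ can be dropped uniformly along the multiples $\eps h$, and we show that the estimate without $m$ stated by Wresch is false. We deduce a conditional maximal inequality and, for diagonal $A\ge0$ and constant shifts, two-sided bounds for the worst-case moments of $S$.
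\end{abstract}

\section{Introduction}

Fix $T\in\,]0,\infty[$ and a real separable Hilbert space $H$, possibly of finite dimension. We use an orthonormal basis $(e_n)$ to regard $H$ as a subspace of $\R^\N$, and write $P_j$ for the projection onto the first $j$ coordinates. Let $B$ be a cylindrical Brownian motion on $H$ with respect to a filtration $(\mathcal F_t)$ satisfying the usual conditions. Our only assumption on the drift term $A$ is that $-A$ generates a $C_0$-semigroup on $H$. The Ornstein--Uhlenbeck process
\[ \mathrm dZ_t=-AZ_t\d t+\mathrm dB_t,\qquad Z_0=0, \]
is defined by
\[ Z_t(y):=\int_0^t\la e^{-(t-s)A^*}y,\mathrm dB_s\ra\quad(y\in H),\qquad Z_t:=(Z_t(e_n))_n\in\R^\N, \]
where we take progressively measurable versions. Its covariance is $Q_t:=\int_0^te^{-sA}e^{-sA^*}\d s$. If $Q_T$ is trace-class, then $Z_t\in H$ almost surely, and functions on $H$ may be extended by zero to $\R^\N$. We do not need this condition.

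Let $K$ be another separable Hilbert space. Throughout, $b\colon[0,T]\times\R^\N\to K$ denotes a Borel function with $|b|\le1$. For a Borel function $h\colon[0,T]\to H$ we study
\[ S(b,h):=\int_0^T b(t,Z_t+h(t))-b(t,Z_t)\d t . \]
Put $L_tu:=\int_0^te^{-sA}u(s)\d s$ for $u\in L^2([0,T];H)$, so that $Q_t=L_tL_t^*$, and let $\|\cdot\|_2$ be the norm of $L^2([0,T];H)$. The Cameron--Martin norm $|k|_t=|Q_t^{-1/2}k|\in[0,\infty]$ of $k\in H$ has the standard descriptions (cf.\ \cite[Appendix B]{DZ92})
\begin{equation}\label{CM}
|k|_t^2=\inf\{\|u\|_2^2: L_tu=k\}=\sup_{y\in H}\big(2\la k,y\ra-\la Q_ty,y\ra\big).
\end{equation}
The supremum may be restricted to a countable dense set of finitely supported vectors, so $|k|_t$ is Borel in $(t,k)$. With $N$ a standard normal variable, set
\[ \tau(a):=2\,\P[|N|\le a/2],\qquad m(h):=\int_0^T\tau(|h(t)|_t)\d t,\qquad \|h\|_A:=\int_0^T|h(t)|_t\d t . \]
The function $\tau$ is increasing and concave, with $\tau(0)=0$, $\tau'(0)=\sqrt{2/\pi}$ and $\tau(\infty)=2$. Hence $m(h)\le\min(2T,\sqrt{2/\pi}\,\|h\|_A)$.

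Our main result, Theorem \ref{MAIN}, shows that for $0<\|h\|_2<\infty$
\begin{equation}\label{I1}
\E\exp\left(\frac{\beta}{\|h\|_2^2}\big(|S(b,h)|-m(h)\big)_+^2\right)\le C_\beta,\qquad 0<\beta<\frac18,
\end{equation}
where $C_\beta$ depends only on $\beta$. For real-valued $b$ we also obtain
\begin{equation}\label{I2}
\E e^{\theta S(b,h)}\le\exp\big(\theta\, m(h)+2\theta^2\|h\|_2^2\big),\qquad\theta\ge0 .
\end{equation}
For every $A$, the threshold $1/8$ in \eqref{I1} and both coefficients in \eqref{I2} are optimal (Theorem \ref{OPT}).

Estimates of this kind originate in Davie's work \cite{Dav07} on Brownian motion in $\R^d$. Shaposhnikov \cite[Proposition 2.1, Corollary 2.2]{Sha14} gave a proof by time reversal, which yields $\E\exp(\alpha|S|^2/\|h\|_\infty^2)\le C$ for $T=1$ and some $\alpha,C>0$. Another approach uses the John--Nirenberg inequality \cite{Le22}. To our knowledge the optimal exponent has not been determined before, even for one-dimensional Brownian motion.

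Wresch \cite[Theorem 2.3]{Wre16} considered $T=1$ and $Ae_n=\lambda_ne_n$ with $\lambda_n>0$ and $\sum\lambda_n^{-1}<\infty$. For $H$-valued $b$ which also satisfy
\begin{equation}\label{DECAY}
\sup_{t,x}\sum_n\lambda_ne^{2\lambda_n}\la b(t,x),e_n\ra^2\le1,
\end{equation}
he stated that $\E\exp(\beta_A|S|^2/\|h\|_\infty^2)\le3$ for all bounded $h$ with values in $D(A)$, where $\beta_A>0$ depends only on $A$. This statement is false for every such $A$ (Proposition \ref{CEX}): the Cameron--Martin norm of the shift has to appear, as it does in the fixed-time bounds of \cite[Lemma 3.1]{ABGS26}. For diagonal $A$ with $\lambda_n\ge0$, the inequalities $x\le x/(1-e^{-x})\le1+x$ give
\begin{equation}\label{DIAG}
\sqrt2\,|A^{1/2}k|\le|k|_t\le t^{-1/2}|k|+\sqrt2\,|A^{1/2}k| .
\end{equation}
In Wresch's setting Theorem \ref{MAIN}(c) therefore contains the corrected estimate
\[ \E\exp\left(\frac{|S(b,h)|^2}{\big(8\|h\|_\infty+2\int_0^1|A^{1/2}h(t)|\d t\big)^2}\right)\le3, \]
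for which \eqref{DECAY} is not required.

The proofs in \cite{Sha14,Wre16} use a forward and a backward martingale, in the spirit of \cite{LZ88}. The two martingales alone would lead to the threshold $1/8$, but there are also drift terms, and estimating them separately lowers the exponent. We argue instead by a change of measure. Proposition \ref{ONE} controls a one-dimensional translation by a relative Fisher information, and Lemma \ref{FISHER} bounds the time integral of that information by an entropy. The two are combined in Lemma \ref{FINITE}, and Theorem \ref{MAIN} follows by approximation. The general principle that inequalities for the Fisher information yield deviation bounds for additive functionals is developed, for ergodic processes, in \cite{GLWY09}. Section 3 treats optimality, and Section 4 contains two applications.

\section{Exponential estimate}

We write $\phi$ and $\Phi$ for the standard normal density and distribution function. Part (i) of the next proposition is known. It follows from Cordero-Erausquin's transport proof of the logarithmic Sobolev inequality \cite{Cor02} (see \cite[(3.15)]{FIL14}) together with Talagrand's transport inequality. We give a direct proof.

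\begin{pro}\label{ONE}
Let $X$ have density $f\phi$, where $f\in C^1(\R)$ is positive and $f$, $1/f$, $f'$ are bounded. Let $F_X$ be its distribution function and set
\[ s:=(\log f)'(X),\qquad Y:=X-s,\qquad G:=\Phi^{-1}(F_X(X)). \]
\begin{enumerate}
\item[(i)] $G$ is standard normal and $\E(Y-G)^2+\E(X-G)^2\le\E s^2$.
\item[(ii)] Let $a=2r>0$ and $w(u):=e^{(u^2-r^2)/2}$. For every bounded Borel function $\varphi$,
\begin{equation}\label{SHIFT}
\E[\varphi(X+a)-\varphi(X)]=\int_{-r}^rw(u)\,\E[\varphi(X+r-u)(Y-u)]\d u .
\end{equation}
Moreover,
\begin{equation}\label{WEIGHT}
\int_{-r}^rw(u)\d u\le a,\qquad\int_{-r}^rw(u)\,\E|N-u|\d u=\tau(a).
\end{equation}
\end{enumerate}
\end{pro}

\begin{proof}
(i) Clearly $G$ is standard normal. Put $\chi:=\Phi^{-1}\circ F_X$ and choose $c>1$ with $c^{-1}\le f\le c$. There are distribution functions $F_1,F_2$ with
\[ F_X=c^{-1}\Phi+(1-c^{-1})F_1,\qquad\Phi=c^{-1}F_X+(1-c^{-1})F_2 . \]
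As $\phi\circ\Phi^{-1}$ is concave and non-negative, it follows that $c^{-1}\phi\le\phi\circ\chi\le c\phi$. Thus $\chi'=f\phi/(\phi\circ\chi)$ takes values in $[c^{-2},c^2]$.

With $p:=f\phi$ we have $Y=-(p'/p)(X)$. Integration by parts against $p$, and against $\phi$ for the last identity, gives
\[ \E[YX]=1,\qquad\E[YG]=\E\chi'(X),\qquad\E[GX]=\E[G\chi^{-1}(G)]=\E\frac1{\chi'(X)} . \]
Consequently
\[ \E[(Y-G)(X-G)]=2-\E\Big[\chi'(X)+\frac1{\chi'(X)}\Big]\le0 . \]
The claim follows by expanding the square of $s=(X-G)-(Y-G)$.

(ii) The left-hand side of \eqref{SHIFT} equals $\int\varphi(x+r)[p(x-r)-p(x+r)]\d x$. We have $w(\pm r)=1$ and
\[ \partial_u[w(u)p(x+u)]=w(u)p(x+u)\big[(\log f)'(x+u)-x\big]. \]
Hence
\[ p(x-r)-p(x+r)=\int_{-r}^rw(u)\big[x-(\log f)'(x+u)\big]p(x+u)\d u . \]
Fubini's Theorem and the substitution $x\mapsto x-u$ prove \eqref{SHIFT}. The first part of \eqref{WEIGHT} holds because $w\le1$ on $[-r,r]$. The second is \eqref{SHIFT} for $f=1$ and $\varphi(x)=\sign(x-r)$.
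\end{proof}

In the next two lemmas $H=\R^d$. We call a random variable $F$ with $\E F=1$ a \emph{regular density} if
\[ F=\psi\Big(\int_0^TD(s,Z_s)\d s\Big), \]
where $\psi\in C^1(\R^n)$ is positive and $D\colon[0,T]\times\R^d\to\R^n$ is bounded, Borel, and $C^1$ in $x$ with bounded derivative. We put $\Ent F:=\E[F\log F]$.

For $t>0$ let $R_{s,t}:=\E[Z_sZ_t^*]Q_t^{-1}$. The process $(Z_s-R_{s,t}Z_t)_s$ is independent of $Z_t$. Therefore $\E[F\,|\,Z_t]=f_t(Z_t)$, where
\[ f_t(x):=\E\,\psi\Big(\int_0^TD\big(s,Z_s+R_{s,t}(x-Z_t)\big)\d s\Big). \]
This function is bounded, bounded away from zero and $C^1$ in $x$. Its gradient is bounded on $[\delta,T]\times\R^d$ for every $\delta>0$.

The following lemma is a form of F\"ollmer's observation \cite{Fol86} that finite entropy on path space makes the Fisher information of the marginals integrable in time. We prove it by the usual $L^2$ estimate for Feynman--Kac semigroups (cf.\ \cite[Appendix 1]{KL99}).

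\begin{lem}\label{FISHER}
For every regular density $F$,
\[ \int_0^T\E\big[F\,|\nabla\log f_t(Z_t)|^2\big]\d t\le8\Ent F . \]
\end{lem}

\begin{proof}
For $\Psi\in C_c^\infty(]0,T[\,\times\R^d;\R^d)$ set
\[ V:=\operatorname{div}\Psi-\la\Psi,Q_t^{-1}x\ra-2|\Psi|^2 . \]
Gaussian integration by parts shows that for $\varphi\in C^1_b(\R^d)$
\begin{equation}\label{IBP}
\E[(V\varphi)(t,Z_t)]=-\E\big[(\la\Psi,\nabla\varphi\ra+2|\Psi|^2\varphi)(t,Z_t)\big].
\end{equation}
Since $V$ is smooth with compact support, the function
\[ u(t,x):=\E\exp\int_t^TV\big(s,e^{-(s-t)A}x+Z_{s-t}\big)\d s \]
is a classical solution of $\partial_tu+\frac12\Delta u-\la Ax,\nabla u\ra+Vu=0$ with $u(T,\cdot)=1$, and $u$ and $\nabla u$ are bounded. It\^o's formula for $u^2$ and \eqref{IBP} yield
\[ 1-u(0,0)^2=\int_0^T\E\big[(|\nabla u|^2-2Vu^2)(t,Z_t)\big]\d t=\int_0^T\E\big|(\nabla u+2u\Psi)(t,Z_t)\big|^2\d t\ge0 . \]
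Thus $\E\exp\int_0^TV(t,Z_t)\d t\le1$. We apply the entropy inequality $\E[F\zeta]\le\Ent F+\log\E e^\zeta$ to $\zeta=\int_0^TV(t,Z_t)\d t$ and use \eqref{IBP} with $\varphi=f_t$. This gives
\[ \int_0^T\E\Big[F\,\big(-\la\Psi,\nabla\log f_t\ra-2|\Psi|^2\big)(t,Z_t)\Big]\d t\le\Ent F . \]
Now let $\Psi$ tend to $-\frac14\one_{\{t>\delta\}}\nabla\log f_t$ in $L^2$ of the finite measure $f_t(x)\,\P[Z_t\in\mathrm dx]\d t$, and then let $\delta\to0$.
\end{proof}

For vector-valued $b$ we have to deal with the random direction of $S$. We condition on a Gaussian perturbation of this direction, which has an entropy cost independent of the dimension. Gaussian perturbations serve the same purpose in the PAC-Bayesian bounds of Catoni and Giulini \cite{CG17}.

\begin{lem}\label{FINITE}
Let $H=\R^d$, $K=\R^n$ and $h\in L^2([0,T];H)$, and let $b$ be $C^1$ in $x$ with bounded derivative. Put $S:=S(b,h)$. Then every regular density $F$ satisfies
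\begin{equation}\label{ENTV}
\E[F|S|]\le m(h)+\sqrt8\,\|h\|_2\big(1+\sqrt{\Ent F}\big).
\end{equation}
If $n=1$, then also
\begin{equation}\label{ENTS}
\E[FS]\le m(h)+\sqrt8\,\|h\|_2\sqrt{\Ent F}.
\end{equation}
\end{lem}

\begin{proof}
\textbf{Step 1:} Conditioning on the perturbed direction.

Fix $\rho,\delta>0$ and put $U:=S/\sqrt{|S|^2+\delta}$. Let $\gamma$ be the standard Gaussian measure on $\R^n$. On $\Omega\times\R^n$ consider $\bar\P:=(F\P)\otimes\gamma$, denote the second coordinate by $\xi$, and set
\[ g:=\rho U+\xi . \]
Given $g=y$, the first coordinate has law $F^y\P$, where
\[ F^y:=\frac{F\exp(\rho\la y,U\ra-\rho^2|U|^2/2)}{q(y)} \]
and the normalizing factor $q$ is the density of $g$ with respect to $\gamma$. Each $F^y$ is a regular density, and we denote the associated functions by $f_t^y$. We have
\[ \int(\Ent F^y)\,q(y)\,\gamma(\mathrm dy)=\Ent F+\frac{\rho^2}2\bar\E|U|^2-\int q\log q\d\gamma\le\Ent F+\frac{\rho^2}2 . \]
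With $I_t:=\bar\E|\nabla\log f^g_t(Z_t)|^2$, Lemma \ref{FISHER} therefore gives
\begin{equation}\label{IT}
\int_0^TI_t\d t\le8\Ent F+4\rho^2 .
\end{equation}

\textbf{Step 2:} The estimate at a fixed time.

Fix $t>0$ with $h(t)\ne0$ and $I_t<\infty$. Set
\[ a=2r:=|h(t)|_t,\qquad k:=h(t)/a,\qquad X:=\la Q_t^{-1}k,Z_t\ra,\qquad Z^\perp:=Z_t-Xk . \]
Under $\P$ the variable $X$ is standard normal and independent of $Z^\perp$. Hence under $\bar\P$, given $(g,Z^\perp)=(y,z)$, it has a density proportional to $f_t^y(z+xk)\phi(x)$. Define $s$, $Y$ and $G$ by applying Proposition \ref{ONE} to this conditional law. Then $s=\la k,\nabla\log f_t^g(Z_t)\ra$, the variable $G$ is standard normal under $\bar\P$, and
\begin{equation}\label{PYTH}
\bar\E(Y-G)^2+\bar\E(X-G)^2\le|k|^2I_t .
\end{equation}
Write $b_u:=b(t,Z_t+(r-u)k)$. Formula \eqref{SHIFT}, used conditionally with $\varphi(x)=\la y,b(t,z+xk)\ra$, gives
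\[ \bar\E\la g,b(t,Z_t+h(t))-b(t,Z_t)\ra=\int_{-r}^rw(u)\,\bar\E[\la g,b_u\ra(Y-u)]\d u . \]
We decompose
\begin{align*}
\la g,b_u\ra(Y-u)={}&\rho\la U,b_u\ra(G-u)+\la g,b_u\ra(Y-G)\\
&+\la\xi,b_u\ra(G-X)+\la\xi,b_u\ra(X-u).
\end{align*}
The first term is at most $\rho|G-u|$. Since $\xi$ is independent of $(U,b_u,X)$, the last term has mean zero, and
\[ \bar\E\la g,b_u\ra^2\le\rho^2+1,\qquad\bar\E\la\xi,b_u\ra^2\le1 . \]
By the Cauchy--Schwarz Inequality and \eqref{PYTH}, the sum of the two middle terms has mean at most $\sqrt{\rho^2+2}\,|k|\sqrt{I_t}$. Using \eqref{WEIGHT} and $a|k|=|h(t)|$, we arrive at
\begin{equation}\label{FIXED}
\bar\E\la g,b(t,Z_t+h(t))-b(t,Z_t)\ra\le\rho\,\tau(|h(t)|_t)+\sqrt{\rho^2+2}\,|h(t)|\sqrt{I_t}.
\end{equation}
This holds trivially if $h(t)=0$.

\textbf{Step 3:} Integration in time.

Note that $\bar\E\la g,S\ra=\rho\,\E[F\la U,S\ra]$. We integrate \eqref{FIXED}, use \eqref{IT}, divide by $\rho$ and let $\delta\to0$. The result is
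\[ \E[F|S|]\le m(h)+\|h\|_2\sqrt{(1+2\rho^{-2})(8\Ent F+4\rho^2)} . \]
The infimum over $\rho>0$ of the product under the root is $8(1+\sqrt{\Ent F})^2$. This proves \eqref{ENTV}.

For $n=1$ we work under $F\P$ and condition on $Z^\perp$ only. Then \eqref{PYTH} holds under $F\P$ with $I_t:=\E[F|\nabla\log f_t(Z_t)|^2]$. Since $b_u(Y-u)\le|G-u|+|Y-G|$, formulas \eqref{SHIFT} and \eqref{WEIGHT} give
\[ \E\big[F\big(b(t,Z_t+h(t))-b(t,Z_t)\big)\big]\le\tau(|h(t)|_t)+|h(t)|\sqrt{I_t} . \]
Now \eqref{ENTS} follows from Lemma \ref{FISHER}.
\end{proof}

We return to the general setting of the introduction.

\begin{thm}\label{MAIN}
Let $-A$ generate a $C_0$-semigroup on $H$. Let $b\colon[0,T]\times\R^\N\to K$ be Borel with $|b|\le1$, and let $h\colon[0,T]\to H$ be Borel with $0<\|h\|_2<\infty$. Put $S:=S(b,h)$ and $m:=m(h)$.
\begin{enumerate}
\item[(a)] For all $\eta\ge0$,
\[ \P\big[\,|S|>m+\sqrt8\,\|h\|_2(1+\eta)\big]\le e^{-\eta^2}. \]
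\item[(b)] If $K=\R$, then $\E e^{\theta S}\le\exp(\theta m+2\theta^2\|h\|_2^2)$ for all $\theta\ge0$.
\item[(c)] For $0<\beta<1/8$,
\[ \E\exp\left(\beta\,\frac{(|S|-m)_+^2}{\|h\|_2^2}\right)\le C_\beta:=\frac1{1-\sqrt{8\beta}}\exp\left(\frac{8\beta}{1-\sqrt{8\beta}}\right). \]
Moreover, $\E\exp\big(|S|^2/(m+6\|h\|_2)^2\big)\le3$.
\end{enumerate}
\end{thm}

\begin{proof}
Assertions (a) and (b) are trivially true if $\|h\|_2=0$. By Fatou's Lemma they pass to the limit whenever the integrals converge in probability and the upper limits of the two parameters are at most $m$ and $\|h\|_2$.

Call $b$ \emph{cylindrical} if $b(t,x)=b_0(t,P_jx)$ for some $j$, where $b_0$ is smooth, has compact support and takes values in the unit ball of a finite-dimensional subspace of $K$. Call $A$ \emph{good} if (a) and (b) hold for all cylindrical $b$ and all $h$ with $\sup_t|h(t)|_t<\infty$.

\medskip
\textbf{Step 1:} Every bounded $A$ with $A=P_dAP_d$ is good.

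We may assume $j\ge d$. Then $P_jZ$ is an Ornstein--Uhlenbeck process in $\R^j$. Passing to this process and to $P_jh$ leaves $S$ unchanged and increases neither $\|h\|_2$ nor, by \eqref{CM}, $m$. So Lemma \ref{FINITE} applies.

For (b) take $F:=e^{\theta S}/\E e^{\theta S}$ in \eqref{ENTS}:
\begin{align*}
\log\E e^{\theta S}=\theta\,\E[FS]-\Ent F&\le\theta m+\theta\|h\|_2\sqrt{8\Ent F}-\Ent F\\
&\le\theta m+2\theta^2\|h\|_2^2 .
\end{align*}
For (a) let $x:=m+\sqrt8\,\|h\|_2(1+\eta)$ and suppose that $p:=\P[|S|>x]>0$. Choose smooth functions $0<\psi_i\le1$ converging pointwise to the indicator of $\{z:|z|>x\}$. The regular densities $F_i:=\psi_i(S)/\E\psi_i(S)$ satisfy $\Ent F_i\to\log(1/p)$ and $\lim\E[F_i|S|]\ge x$. By \eqref{ENTV}, $\eta\le\sqrt{\log(1/p)}$, which is (a).

\medskip
\textbf{Step 2:} Every $A$ is good.

Suppose that operators $A_n$ are good, that $\sup_n\sup_{t\le T}\|e^{-tA_n}\|<\infty$, and that $e^{-tA_n}\to e^{-tA}$ and $e^{-tA_n^*}\to e^{-tA^*}$ strongly for every $t\le T$. We claim that $A$ is good. Objects belonging to $A_n$ carry the index $n$.

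Let $b$ be cylindrical and $\sup_t|h(t)|_t<\infty$. The solution of $L_tu=h(t)$ of minimal norm is
\[ u_t=\lim_{\delta\to0}L_t^*(Q_t+\delta)^{-1}h(t). \]
It is Borel in $t$, and $\|u_t\|_2=|h(t)|_t$. Define $h_n(t):=L^n_tu_t$. By \eqref{CM}, $|h_n(t)|_{t,n}\le|h(t)|_t$, so $m_n(h_n)\le m(h)$. The functions $h_n$ are uniformly bounded and converge pointwise to $h$, so $\|h_n\|_2\to\|h\|_2$. By the It\^o isometry every coordinate of $Z_t^n$ converges in $L^2(\P)$ to that of $Z_t$. Hence $S_n(b,h_n)\to S(b,h)$ in $L^1(\P)$, and the claim follows.

If $A$ is bounded, the claim applies to $A_n=P_nAP_n$. For general $A$ it then applies to the Yosida approximations $A_n=nA(n+A)^{-1}$ with $n$ large, whose adjoints are the Yosida approximations of $A^*$.

\medskip
\textbf{Step 3:} General $b$ and $h$.

Assume first that $\sup_t|h(t)|_t<\infty$, and let $b$ be Borel. Consider the finite measure
\[ \big(\P[Z_t\in\mathrm dx]+\P[Z_t+h(t)\in\mathrm dx]\big)\d t . \]
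In $L^1$ of this measure $b$ is a limit of cylindrical functions $b_i$. To see this, project onto a finite-dimensional subspace of $K$, take the conditional expectation given $(t,P_jx)$, approximate by a continuous function with compact support, project onto the unit ball, and mollify. Then $S(b_i,h)\to S(b,h)$ in $L^1(\P)$, so (a) and (b) hold for $b$.

For general $h$ put $h^M(t):=h(t)\one_{\{|h(t)|_t\le M\}}$. We have
\[ |S(b,h)-S(b,h^M)|\le\delta_M:=2\int_0^T\one_{\{|h(t)|_t>M\}}\d t . \]
Thus (a) and (b) hold for $h$ with $m$ replaced by $m(h^M)+\delta_M$. This number is at most $m+T(2-\tau(M))$, and we let $M\to\infty$.

\medskip
\textbf{Step 4:} Proof of (c).

By (a), $(|S|-m)_+/\|h\|_2$ is stochastically dominated by $\sqrt8(1+R)$, where $R\ge0$ and $R^2$ is standard exponential. With $q:=\sqrt{8\beta}<1$ we have
\[ q^2(1+R)^2\le\frac{q^2}{1-q}+qR^2,\qquad\E e^{qR^2}=\frac1{1-q}. \]
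This proves the first inequality. For the second, note that $|S|/(m+6\|h\|_2)$ is bounded by a deterministic convex combination of $1$ and $(|S|-m)_+/(6\|h\|_2)$. It remains to use the convexity of $x\mapsto e^{x^2}$, together with $e<3$ and $C_{1/36}<2.9$.
\end{proof}

\section{Optimality of the estimate}

Since $|S|\le2T$, the question of the best exponent concerns bounds which remain valid as the shift becomes small. The next theorem answers it for every generator and every profile $h$. We make no optimality claim for $C_\beta$ or for the additive constant $1$ in Theorem \ref{MAIN}(a). Suprema over $b$ are taken over real-valued Borel functions with $|b|\le1$.

We need a Borel version of the functional $\la y,\cdot\ra$ on $\R^\N$ for $y\in H$. Choose $j_n$ with $|y-P_{j_n}y|\le2^{-n}$, and put $\hat y(x):=\lim_n\la y,P_{j_n}x\ra$ where the limit exists and $\hat y(x):=0$ elsewhere. For every $t$, almost surely,
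\begin{equation}\label{HAT}
\hat y(Z_t+k)=Z_t(y)+\la y,k\ra\qquad\text{for all }k\in H .
\end{equation}

\begin{thm}\label{OPT}
Let $-A$ generate a $C_0$-semigroup on $H$ and let $0<\|h\|_2<\infty$.
\begin{enumerate}
\item[(i)] $\sup_b\E S(b,h)=m(h)$.
\item[(ii)] If $\|h\|_A<\infty$, there are real-valued $b_n$ and numbers $\eps_n\in\,]0,1]$ such that $\eps_n^{-1}S(b_n,\eps_nh)$ converges in law to $2\|h\|_2N$.
\item[(iii)] For $\beta>0$ we have
\[ \sup_{0<\eps\le1}\,\sup_b\,\E\exp\left(\beta\,\frac{|S(b,\eps h)|^2}{\|\eps h\|_2^2}\right)<\infty\quad\Longleftrightarrow\quad\beta<\frac18\ \text{ and }\ \|h\|_A<\infty . \]
\item[(iv)] In \eqref{I2}, $m(h)$ cannot be replaced by a smaller number. If \eqref{I2} is to hold for all shifts, neither can the factor $2$. For $\beta=1/8$ the left-hand side of \eqref{I1} is unbounded as $b$ and the shift vary.
\end{enumerate}
\end{thm}

\begin{proof}
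\textbf{Step 1:} Proof of (i).

Jensen's Inequality in \eqref{I2} and $\theta\to0$ give $\E S\le m(h)$. For the converse let $Q_{t,j}$ be the covariance matrix of $P_jZ_t$, which is invertible for $t>0$. Put
\[ b_j(t,x):=\sign\big\la Q_{t,j}^{-1}P_jh(t),\,P_jx-\tfrac12P_jh(t)\big\ra,\qquad a_j(t):=|Q_{t,j}^{-1/2}P_jh(t)| . \]
The variable $\la Q_{t,j}^{-1}P_jh(t),P_jZ_t\ra$ has the law of $a_j(t)N$, so $\E S(b_j,h)=\int_0^T\tau(a_j(t))\d t$. By \eqref{CM}, $a_j(t)\uparrow|h(t)|_t$. Monotone convergence proves (i).

\medskip
\textbf{Step 2:} Proof of (ii) for step functions.

Let $\mathcal L(h)$ be the weak closure of the set of laws of $\eps^{-1}S(b,\eps h)$, where $0<\eps\le1$ and $b$ is real-valued. We have to show that it contains the law of $2\|h\|_2N$.

Let $h=\sum_ik_i\one_{J_i}$ with finitely many disjoint intervals $J_i$. Choose unit vectors $y_i\in D(A^*)$ and put $c_i:=\la y_i,k_i\ra$. By the stochastic Fubini Theorem, $Z_t(y_i)$ has the continuous version
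\[ X^i_t=W_t^i-\int_0^tZ_s(A^*y_i)\d s,\qquad W^i_t:=\la y_i,B_t\ra . \]
Let $\varphi$ be smooth and $1$-periodic, with mean zero and $|\varphi|\le1$. Put $\sigma^2:=\int_0^1\varphi^2$. Define $b(t,x):=\varphi(n\hat y_i(x))$ for $t\in J_i$, and $b:=0$ at all other times. By \eqref{HAT}, almost surely,
\[ \lim_{\eps\to0}\eps^{-1}S(b,\eps h)=\sum_ic_i\int_{J_i}n\varphi'(nX_t^i)\d t=:\Sigma_n . \]
So the law of $\Sigma_n$ lies in $\mathcal L(h)$. As $\varphi$ has a bounded primitive, It\^o's formula gives
\[ \Sigma_n=-2\sum_ic_i\int_{J_i}\varphi(nX_t^i)\d W_t^i+2\sum_ic_i\int_{J_i}\varphi(nX_t^i)Z_t(A^*y_i)\d t+O(1/n). \]
Since $\la X^i\ra_t=t$, the occupation measure of $X^i$ is almost surely absolutely continuous. The same is then true of the image under $X^i$ of $\zeta_t\d t$, for any integrable function $\zeta$. We apply the Riemann--Lebesgue Lemma for the periodic mean-zero functions $\varphi$ and $\varphi^2-\sigma^2$. It shows that, almost surely as $n\to\infty$, the second sum tends to $0$ and the quadratic variation of the first sum tends to
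\[ v:=4\sigma^2\sum_ic_i^2|J_i| . \]
Call the first sum $M_n$. Its quadratic variation $\la M_n\ra$ is bounded uniformly in $n$, so
\[ \E\exp\big(\mathrm i\theta M_n+\tfrac12\theta^2\la M_n\ra\big)=1,\qquad\theta\in\R . \]
Hence $M_n$, and therefore $\Sigma_n$, converges in law to $\sqrt v\,N$. We can make $\sigma^2$ arbitrarily close to $1$ and, because $D(A^*)$ is dense, $c_i$ arbitrarily close to $|k_i|$. This proves the claim.

\medskip
\textbf{Step 3:} Proof of (ii) in general.

For a second shift $h'$ we have $S(b,\eps h)-S(b,\eps h')=S(\tilde b,\eps(h-h'))$, where $\tilde b(t,x):=b(t,x+\eps h'(t))$. Integrating Theorem \ref{MAIN}(a) gives, uniformly in $b$ and $\eps$,
\[ \eps^{-1}\E|S(b,\eps h)-S(b,\eps h')|\le\|h-h'\|_A+6\|h-h'\|_2 . \]
By Step 2 it suffices to make the right-hand side arbitrarily small with a step function $h'$.

The norms $|\cdot|_t$ are non-increasing in $t$ and dominate a multiple of $|\cdot|$. They are also equivalent for $0<t\le T$. Indeed, if $k=L_Tu$, then $k=L_tu+e^{-tA}z$ with $|z|\le C\|u\|_2$, and
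\[ e^{-tA}z=\int_0^te^{-sA}\big(t^{-1}e^{-(t-s)A}z\big)\d s . \]
Hence $|k|_t\le C_t|k|_T$ by \eqref{CM}. Let $\mathcal V$ be the range of $L_T$, a separable Hilbert space under $|\cdot|_T$. By dominated convergence, $h\one_{\{t\ge\delta,\,|h(t)|_T\le1/\delta\}}$ tends to $h$ in $\|\cdot\|_A$ and $\|\cdot\|_2$ as $\delta\to0$. Each of these truncations is a limit of step functions in $L^2([\delta,T];\mathcal V)$, and hence in both norms.

\medskip
\textbf{Step 4:} Proof of (iii) and (iv).

If $\beta<1/8$ and $\|h\|_A<\infty$, use $m(\eps h)\le\eps\|h\|_A$ and apply \eqref{I1} with an exponent between $\beta$ and $1/8$. Conversely, let the supremum in (iii) be finite. By Jensen's Inequality and (i), $m(\eps h)/\eps$ is bounded. As $\eps\downarrow0$ it increases to $\sqrt{2/\pi}\,\|h\|_A$, so $\|h\|_A<\infty$. Now (ii) gives $\E e^{4\beta N^2}<\infty$, that is, $\beta<1/8$.

The first claim of (iv) follows from (i) by letting $\theta\to0$. For the other two take $0\ne k\in\mathcal V$ and $h_\delta:=k\one_{[T-\delta,T]}$, so that $c_\delta:=\|h_\delta\|_A/\|h_\delta\|_2\to0$ as $\delta\to0$. If \eqref{I2} holds with a factor $\kappa$ in place of $2$, then (ii) gives $\E e^{2\theta N}\le\exp(\theta c_\delta+\kappa\theta^2)$ for all $\theta\ge0$, so $\kappa\ge2$. Likewise, any uniform bound in \eqref{I1} for $\beta=1/8$ is at least $\E\exp\big((2|N|-c_\delta)_+^2/8\big)$. This tends to infinity as $\delta\to0$.
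\end{proof}

We now show that neither the decay condition \eqref{DECAY} nor subtraction of $\E S$ can take the place of the term $m(h)$.

\begin{pro}\label{CEX}
Let $T=1$ and $Ae_n=\lambda_ne_n$ with $0<\lambda_n\to\infty$. There are an $H$-valued Borel function $b$ with $|b|\le1$ which satisfies \eqref{DECAY}, and constant shifts $h_i\in D(A)\setminus\{0\}$, such that
\[ \E S(b,h_i)=0\qquad\text{and}\qquad\frac{\E|S(b,h_i)|^2}{|h_i|^2}\longrightarrow\infty . \]
In particular $\E\exp(\beta|S(b,h_i)|^2/|h_i|^2)\to\infty$ for every $\beta>0$.
\end{pro}

\begin{proof}
Choose $1<n_1<n_2<\cdots$ with $\lambda_{n_i}\ge16^i$, and put $c:=\min(1,\lambda_1^{-1/2}e^{-\lambda_1})$. Define
\[ b(t,x):=c\,\sign(x_1)\sum_{i\ge1}2^{-i}\sign(x_{n_i})\,e_1,\qquad h_i:=\lambda_{n_i}^{-1/2}e_{n_i}. \]
Then $|b|\le1$ and \eqref{DECAY} holds. The coordinates $Z^n$ of $Z$ are independent, and
\[ S(b,h_i)=c\,2^{-i}\int_0^1\sign(Z_t^1)D_t\d t\;e_1,\qquad D_t:=\sign(Z^{n_i}_t+|h_i|)-\sign(Z_t^{n_i}). \]
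The mean vanishes by the symmetry of $Z^1$. The variance of $Z_t^{n_i}$ is at most $|h_i|^2/2$, so $\E D_t=\P[|Z_t^{n_i}|<|h_i|]\ge1/2$ for $t>0$. For $s,t>0$ the jointly Gaussian variables $Z_s^1$ and $Z_t^1$ are positively correlated, so $\varrho(s,t):=\E[\sign(Z_s^1)\sign(Z_t^1)]>0$. Conditioning on $Z^1$ and using Jensen's Inequality, we obtain
\[ \E|S(b,h_i)|^2\ge\frac{c^24^{-i}}4\int_0^1\!\int_0^1\varrho(s,t)\d s\d t . \]
Since $|h_i|^2\le16^{-i}$, the assertion follows.
\end{proof}

The proof of \cite[Theorem 2.3]{Wre16} uses the inequality $\lambda_i^{1/2}e^{\lambda_i}\sup_j\lambda_j^{-1/2}e^{-\lambda_j}\le1$, which fails for large $i$.

\section{A concentration of measure result}

Let $x\in H$ and let $u$ be a progressively measurable $H$-valued process with locally integrable paths. We consider
\[ X_t:=e^{-tA}x+\int_0^te^{-(t-s)A}u_s\d s+Z_t . \]
This includes the Ornstein--Uhlenbeck process started at $x$ and the mild solutions of semilinear equations with a bounded measurable drift. The first corollary shows that the factor $\sqrt8$ in front of $\eta$ is unaffected by conditioning, by a drift of bounded energy, and by a supremum over time.

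\begin{cor}\label{CONC}
Let $r\ge0$ and assume that $\int_r^{r+T}|u_s|^2\d s\le\kappa^2$ almost surely, for a constant $\kappa\ge0$. Let $h_1,h_2\colon[0,T]\times\Omega\to H$ be $\mathcal B([0,T])\otimes\mathcal F_r$-measurable, and suppose that $h:=h_1-h_2$ satisfies $\|h\|_2<\infty$ almost surely. Put
\[ S_t:=\int_0^tb(s,X_{r+s}+h_1(s))-b(s,X_{r+s}+h_2(s))\d s,\qquad m_t:=\int_0^t\tau(|h(s)|_s)\d s . \]
Then for all $\eta\ge0$
\[ \P\Big[\sup_{t\le T}\,(|S_t|-m_t)>\|h\|_2\big(2\kappa+\sqrt8\,(13+\eta)\big)\,\Big|\,\mathcal F_r\Big]\le e^{-\eta^2}. \]
\end{cor}

\begin{proof}
\textbf{Step 1:} The case $r=0$, $X=Z$, $\kappa=0$, $h_2=0$ and deterministic $h$.

We may assume $\|h\|_2>0$. For $0\le j\le2^k$ let $t_{k,j}$ be the first time at which $\int_0^t|h(s)|^2\d s=j2^{-k}\|h\|_2^2$. The function
\[ \Delta(s,t):=\big(|S_t-S_s|-(m_t-m_s)\big)_+,\qquad s\le t, \]
is continuous and subadditive over adjacent intervals. It vanishes if $h=0$ almost everywhere on $[s,t]$. Dyadic approximation from the left therefore gives, for every $n\ge1$,
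\[ \sup_t\Delta(0,t)\le\max_j\Delta(0,t_{n,j})+\sum_{k>n}\max_j\Delta(t_{k,j-1},t_{k,j}). \]
To each of the $2^k$ intervals occurring at level $k\ge n$ we apply Theorem \ref{MAIN}(a), with $h$ restricted to that interval and with $\eta_k:=\sqrt{\eta^2+2k}$. Outside a set of probability at most $\sum_{k\ge1}2^ke^{-\eta^2-2k}\le e^{-\eta^2}$ we get
\[ \sup_t\Delta(0,t)\le\sqrt8\,\|h\|_2\Big(1+\eta_n+\sum_{k>n}2^{-k/2}(1+\eta_k)\Big). \]
Take $n:=\lceil1+\eta\rceil$. Then $\eta_n\le\eta+2$, and $\eta_k\le k$ for $k>n$. Since $\sum_{k\ge2}2^{-k/2}(1+k)<10$, the bracket is at most $13+\eta$.

\medskip
\textbf{Step 2:} The general case.

Define $\tilde\P$ by
\[ \frac{\mathrm d\tilde\P}{\mathrm d\P}=\exp\Big(-\int_r^{r+T}\la u_s,\mathrm dB_s\ra-\frac12\int_r^{r+T}|u_s|^2\d s\Big). \]
It agrees with $\P$ on $\mathcal F_r$. By Girsanov's Theorem, $\tilde B_t:=B_{r+t}-B_r+\int_r^{r+t}u_s\d s$, $t\le T$, is under $\tilde\P$ a cylindrical Brownian motion independent of $\mathcal F_r$. We can write $X_{r+t}=\zeta_t+\tilde Z_t$, where $\zeta$ is $\mathcal B([0,T])\otimes\mathcal F_r$-measurable and $\tilde Z$ is the Ornstein--Uhlenbeck process driven by $\tilde B$.

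Let $E$ be the event in the assertion and put $\kappa':=\kappa/\sqrt2$. Step 1, applied conditionally on $\mathcal F_r$ to the function $b(t,\cdot+\zeta_t+h_2(t))$, gives
\[ \tilde\P[E\,|\,\mathcal F_r]\le e^{-(\eta+\kappa')^2}. \]
This settles the case $\kappa=0$, and the case $\eta=0$ is trivial. Otherwise put $p:=1+\eta/\kappa'$. The energy bound on $u$ implies $\tilde\E[(\mathrm d\P/\mathrm d\tilde\P)^p\,|\,\mathcal F_r]\le\exp(p(p-1)\kappa'^2)$. By H\"older's Inequality,
\[ \P[E\,|\,\mathcal F_r]\le\exp\Big((p-1)\kappa'^2-\big(1-\tfrac1p\big)(\eta+\kappa')^2\Big)=e^{-\eta^2}.\qedhere \]
\end{proof}

\begin{cor}\label{MOM}
Let $p\ge1$ and $0<\|h\|_2<\infty$.
\begin{enumerate}
\item[(i)] For every $A$ and every $K$-valued $b$,
\[ \|S(b,h)\|_{L^p(\P)}\le m(h)+\sqrt8\,\|h\|_2\big(1+\Gamma(1+p/2)^{1/p}\big). \]
If $\|h\|_A<\infty$, then
\[ \lim_{p\to\infty}\ \sup_{0<\eps\le1}\,\sup_b\ \frac{\|S(b,\eps h)\|_{L^p(\P)}}{\sqrt p\,\|\eps h\|_2}=\frac2{\sqrt e}. \]
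\item[(ii)] Let $Ae_n=\lambda_ne_n$ with $\lambda_n\ge0$, and let $h\equiv k\in H$ be constant. Put
\[ M_p:=\min\big(T,\ T|A^{1/2}k|+\sqrt{pT}\,|k|\big), \]
where $|A^{1/2}k|=\infty$ is allowed. There is an absolute constant $C$ such that
\[ C^{-1}M_p\le\sup_b\|S(b,k)\|_{L^p(\P)}\le CM_p . \]
\end{enumerate}
\end{cor}

\begin{proof}
(i) The inequality follows from the stochastic domination in Step 4 of the proof of Theorem \ref{MAIN}, since $\E R^p=\Gamma(1+p/2)$. By Stirling's formula, $\Gamma(1+p/2)^{1/p}\sim\sqrt{p/(2e)}$ and $\|N\|_{L^p}\sim\sqrt{p/e}$. The limit now follows from $m(\eps h)\le\eps\|h\|_A$ and Theorem \ref{OPT}(ii).

(ii) The upper bound follows from (i), \eqref{DIAG} and $|S|\le2T$. By Theorem \ref{OPT}(i), \eqref{DIAG} and the concavity of $\tau$,
\begin{equation}\label{LOW}
\sup_b\|S(b,k)\|_{L^p(\P)}\ge m(k)\ge\tau(1)\min\big(T,T|A^{1/2}k|\big).
\end{equation}

For a second lower bound put $y:=k/|k|$ and $V_t:=Z_t(y)=\sum_ny_nZ_t^n$. We compare $V$ with a real Brownian motion $W$. Let $\nu$ be a finite linear combination of Dirac measures on $[0,T]$, and set
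\[ g_n(s):=\int_{[s,T]}e^{-\lambda_n(t-s)}\nu(\mathrm dt),\qquad G_n(s):=\int_s^Tg_n(t)\d t . \]
Then $\nu([s,T])=g_n(s)+\lambda_nG_n(s)$ and $2\int_0^Tg_nG_n\d s=G_n(0)^2\ge0$. Hence
\[ \operatorname{Var}\int Z^n\d\nu=\int_0^Tg_n(s)^2\d s\le\int_0^T\nu([s,T])^2\d s=\operatorname{Var}\int W\d\nu . \]
As the $Z^n$ are independent and $|y|=1$, the covariance of $V$ is dominated by that of $W$ in the sense of quadratic forms. In particular $V$ has a continuous version.

By Anderson's Inequality \cite{And55}, enlarging the covariance of a centred Gaussian vector does not increase the probability of a symmetric convex set. Thus for $\sigma:=\sqrt{T/p}$
\[ \P\Big[\sup_{t\le T}|V_t|\le\sigma\Big]\ge\P\Big[\sup_{t\le T}|W_t|\le\sigma\Big]\ge e^{-\pi^2p/8}. \]
The last bound follows by stopping the martingale $e^{\pi^2t/(8\sigma^2)}\cos(\pi W_t/(2\sigma))$ when $|W|$ reaches $\sigma$.

Let $b(t,x)$ be the truncation of $\hat y(x)/(2\sigma)$ to $[-1,1]$. On the event $\{\sup_t|V_t|\le\sigma\}$, \eqref{HAT} shows that $S(b,k)\ge\frac T2\min(1,|k|/\sigma)$. Therefore
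\[ \|S(b,k)\|_{L^p(\P)}\ge\tfrac12e^{-\pi^2/8}\min\big(T,\sqrt{pT}\,|k|\big). \]
Together with \eqref{LOW} this proves the lower bound.
\end{proof}

\end{document}
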